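\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\Fn}[1]{\lVert#1\rVert_{\rm F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Resolvent of a Sum of Random Matrices:\\ A Gaussian Local Law in the Bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

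\begin{document}
\maketitle

\begin{abstract}
We consider $G(z)=(O^\top AO+B-z)^{-1}$, where $O$ is Haar orthogonal and $A,B$ are deterministic real symmetric $N\times N$ matrices of bounded norm. Their eigenvalue distributions are assumed to converge to limits that are not Dirac measures, one of which has at least three points in its support. Let $\omega_B$ be the subordination function at size $N$, and put
\[
Q(z)=(B-\omega_B(z))\bigl[G(z)-(B-\omega_B(z))^{-1}\bigr](B-\omega_B(z)).
\]
For positive definite $A,B$ and a unit vector $u$, \c{C}akmak and Opper showed that $Q(0)u$ is asymptotically Gaussian in Euclidean norm. We prove a quantitative law that holds inside the spectrum and for many vectors at once.

Let $\Re z$ lie in a compact interval of the regular bulk, and let $N^{-1+c}\le\eta=\Im z\le1$ for a fixed $c>0$. For $1\le k\le N$ there is an explicit $N\times k$ matrix $\Xi$ with independent Gaussian entries such that
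\[
\sup_U\ \frac{\cW_2\bigl(Q(z)U,\Xi\bigr)}{(\EE\Fn{\Xi}^2)^{1/2}}
=N^{o(1)}\min\Bigl\{1,\sqrt{\tfrac{k}{N\eta}}\Bigr\}.
\]
Here $U\in\RR^{N\times k}$ has orthonormal columns and $\cW_2$ is the Wasserstein distance for the Frobenius norm. The same holds, with $\eta$ replaced by $1$, at every fixed nonreal $z$, and at $z=0$ if $A,B$ are uniformly positive definite. In these domains we also obtain a joint Gaussian law for several spectral parameters and an anisotropic deterministic equivalent for products of two resolvents. The proof bounds the density of a slightly smoothed version of $Q(z)U$ by a multiple of a Gaussian density.
\end{abstract}

\section{Introduction}
Our subject is the error in the approximation
\[
G(z)\doteq(O^\top AO+B-z)^{-1}\approx(B-\omega_B(z))^{-1},
\]
where $A,B\in\RR^{N\times N}$ are symmetric, $O$ is Haar orthogonal, and $\omega_B$ is a scalar function given by free probability. We allow the spectral parameter $z$ to approach the spectrum.

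The \emph{size} of this error has been studied extensively. Pastur and Vasilchuk \cite{PV} treated the normalized trace at fixed $z$. Approximate subordination for the matrix $G(z)$ was developed in \cite{Kargin,BBCF}. Bao, Erd\H{o}s and Schnelli \cite{BES} proved that in the bulk the entries of the error are at most $N^{o(1)}(N\Im z)^{-1/2}$, down to the optimal scale $\Im z\ge N^{-1+c}$. They treated averages in \cite{BESrate} and regular edges in \cite{BESedge}. A local law for two-point functions of resolvents was proved in \cite{BSX} in order to study linear eigenvalue statistics.

The recent paper of \c{C}akmak and Opper \cite{CO}, which is the work closest to ours, describes the \emph{distribution} of the error. They take $A,B$ positive definite and $z=0$. Besides a deterministic equivalent for general test matrices, they prove a Gaussian law \cite[Theorem~2]{CO}: after a deterministic rescaling, the error applied to a unit vector is within $o(1)$ of a Gaussian vector in Euclidean norm. This controls all $N$ coordinates together. It comes without a rate, and the extensions to complex $z$ and to several vectors are posed as open directions in \cite[Section~4]{CO}.

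We ask how close $z$ may come to the spectrum, how many vectors can be treated together, and how large the error is. In the bulk, one parameter answers all three questions. For $k$ vectors the relative error is $(k/(N\Im z))^{1/2}$, up to a factor $N^{o(1)}$. For the columns of $O$ itself, the analogous question was studied in \cite{JM}.

\subsection{Proof Strategy: A Density Comparison Argument}
Let $\mu_A,\mu_B$ be the empirical eigenvalue distributions, let $\phi\doteq\frac1N\tr$, and let $m(z)\doteq\int(t-z)^{-1}\,{\rm d}(\mu_A\boxplus\mu_B)(t)$. By \cite{BB} there are unique analytic self-maps $\omega_A,\omega_B$ of the upper half-plane with $\Im\omega_X\ge\Im z$, with $\omega_X({\rm i}t)/({\rm i}t)\to1$ as $t\to\infty$, and with
\begin{equation}\label{sub}
m=\phi(M_A)=\phi(M_B),\qquad \omega_A+\omega_B-z=-\frac1m,\qquad M_X\doteq(X-\omega_X)^{-1}.
\end{equation}
Here $X\in\{A,B\}$. We extend these functions by $\omega_X(\bar z)=\overline{\omega_X(z)}$, and by continuity to the real points used below. Put
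\[
Q(z)\doteq M_B^{-1}(G-M_B)M_B^{-1},\qquad E_X(z)\doteq M_X/m-I .
\]
The vector $\gamma=Q(z)u$ is the unique solution of
\begin{equation}\label{fixed}
\gamma=O^\top E_AO\,(E_B\gamma+u/m).
\end{equation}
We take this equation from \cite{CO}, where it is solved by iteration. The mean-square contraction rate of the iteration is $\rho(z)\doteq\phi(E_AE_A^*)\,\phi(E_BE_B^*)$. For every nonreal $z$ we will see that
\begin{equation}\label{rho}
\rho(z)=\Bigl(1-\frac{\Im z}{\Im\omega_A}\Bigr)\Bigl(1-\frac{\Im z}{\Im\omega_B}\Bigr)<1 .
\end{equation}
In the bulk $1-\rho$ is of order $\Im z$, so the iteration would have to be followed for about $1/\Im z$ steps.

We work directly with the solution instead. After adding a tiny Gaussian noise to \eqref{fixed}, the solution has an explicit density. This density involves a Jacobian and the density of $O^\top E_AOy$ plus noise, where $y$ is \emph{deterministic}. The latter density is invariant under rotations fixing $y$, so it is at most the reciprocal of the volume of a thin tube around an orbit. That volume depends only on a few inner products, which we estimate by integration by parts. Outside a negligible event, the law of the solution is then at most $e^L$ times a Gaussian law. Gaussian concentration gives a coupling at distance about $\sqrt L$ in standardized coordinates.

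The density formula is an elementary case of the Kac--Rice formula \cite{AW}. Deducing Gaussianity from nearly maximal entropy is in the spirit of \cite{BS}, and the last step is a variant of Talagrand's transport inequality \cite{Tal}. The integration by parts follows \cite{PV}, combined with recursive moment estimates as in \cite{LS,BESrate}. The entrywise local law of \cite{BES} is an input.

\subsection{Main Results}
\begin{assumption}\label{as}
The matrices $A,B$ are deterministic, real symmetric and bounded in norm uniformly in $N$. The measures $\mu_A,\mu_B$ converge weakly to ${\rm F}_A,{\rm F}_B$, neither of which is a Dirac measure.
\end{assumption}

Fix $c_0\in(0,1)$ and a compact interval $\mathcal I$ in the regular bulk of ${\rm F}_A\boxplus{\rm F}_B$. This is the open set on which that measure has a positive, finite and continuous density \cite[Definition~2.4]{BES}. Let $J\doteq[\lambda_{\min}(A)+\lambda_{\min}(B),\lambda_{\max}(A)+\lambda_{\max}(B)]$ and
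\begin{align*}
\cD_{\rm r}&\doteq\{z\in\RR:\ \dist(z,J)\ge c_0,\ |z|\le1/c_0\},\\
\cD_{\rm c}&\doteq\{z\in\CC:\ |\Im z|\ge c_0,\ |z|\le1/c_0\},\\
\cD_{\rm b}&\doteq\{z\in\CC:\ \Re z\in\mathcal I,\ N^{-1+c_0}\le|\Im z|\le1\}.
\end{align*}
If ${\rm F}_A$ or ${\rm F}_B$ has at least three points in its support, we set $\cD\doteq\cD_{\rm r}\cup\cD_{\rm c}\cup\cD_{\rm b}$. Otherwise we set $\cD\doteq\cD_{\rm r}$. Let $d(z)\doteq1$ for real $z$, and $d(z)\doteq\min\{1,|\Im z|\}$ otherwise. Finally, define
\begin{gather*}
\alpha(z,z')\doteq\phi(E_A(z)E_A(z')),\qquad \beta(z,z')\doteq\phi(E_B(z)E_B(z')),\\
\widetilde\tau(z,z')\doteq\frac1{m(z)m(z')\,(1-\alpha(z,z')\beta(z,z'))},\qquad \tau\doteq\alpha\widetilde\tau .
\end{gather*}
We will see that $\tau(z,\bar z)$ is of order $1/d(z)$.

In the following theorems $p\ge1$ and $\epsilon>0$ are arbitrary. The bounds hold for all sufficiently large $N$, uniformly in $k$, in the spectral parameters, and in the deterministic vectors and test matrices.

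\begin{theorem}[Gaussian Local Law]\label{th1}
Let Assumption~\ref{as} hold. Let $z\in\cD$, $d=d(z)$ and $1\le k\le N$. Let $\Xi\in\CC^{N\times k}$ have independent centered Gaussian entries with
\[
\EE|\Xi_{ia}|^2=\tau(z,\bar z)/N,\qquad \EE\,\Xi_{ia}^2=\tau(z,z)/N .
\]
Then every $U\in\RR^{N\times k}$ with orthonormal columns satisfies
\[
\cW_p\bigl(Q(z)U,\Xi\bigr)\le N^\epsilon\sqrt{\frac kd}\,\min\Bigl\{1,\sqrt{\frac k{Nd}}\Bigr\}.
\]
\end{theorem}

The factor $\sqrt{k/d}$ is the size of $\Fn\Xi$. For $k=1$ and $z=0\in\cD_{\rm r}$ we obtain the Gaussian law of \cite{CO} with the rate $N^{-1/2+\epsilon}$, once the limiting parameters there are replaced by their values at size $N$. Appendix~\ref{appC} gives the deduction, including random $A,B$ and Dirac limits. The next result shows that the bound is optimal up to $N^\epsilon$ in all three parameters $N$, $k$ and $d$.

\begin{theorem}[Optimality]\label{th2}
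In the setting of Theorem~\ref{th1},
\[
\sup_U\ \cW_2\bigl(Q(z)U,\Xi\bigr)\ge N^{-\epsilon}\sqrt{\frac kd}\,\min\Bigl\{1,\sqrt{\frac k{Nd}}\Bigr\}.
\]
\end{theorem}

We next allow different spectral parameters and drop orthogonality. Let $k\le N/10$. For $a\le k$ take $z_a\in\cD$ and $u_a\in\CC^N$ with $\|u_a\|\le1$, and put $d_a\doteq d(z_a)$ and $d\doteq\min_ad_a$. Let $\Gamma$ have columns $\sqrt{d_a}\,Q(z_a)u_a$. Let $\Xi$ be centered Gaussian with independent rows and
\begin{equation}\label{cov}
N\,\EE\,\Xi_{ia}\Xi_{ib}=\sqrt{d_ad_b}\,\tau(z_a,z_b)\,u_a^\top u_b,\qquad
N\,\EE\,\overline{\Xi_{ia}}\,\Xi_{ib}=\sqrt{d_ad_b}\,\tau(\bar z_a,z_b)\,u_a^*u_b .
\end{equation}
Let $S$ be the real $2k\times2k$ covariance matrix of a row of $\sqrt N[\Re\Xi,\Im\Xi]$.

\begin{theorem}[Joint Gaussian Law]\label{th3}
Let Assumption~\ref{as} hold. For every such family,
\[
\cW_p(\Gamma,\Xi)\le N^\epsilon\sqrt k\,\Bigl(\frac{k^2}{Nd}\Bigr)^{1/6}.
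\]
If the eigenvalues of $S$ lie in a fixed compact subset of $(0,\infty)$, then $\cW_p(\Gamma,\Xi)\le N^\epsilon k/\sqrt{Nd}$.
\end{theorem}

The proof also gives a deterministic equivalent of second order.

\begin{theorem}[Two-Resolvent Law]\label{th4}
Let Assumption~\ref{as} hold and let $z,z'\in\cD$. Write $M=M_B(z)$, $M'=M_B(z')$ and
\begin{equation}\label{Lambda}
\Lambda\doteq\bigl(N\,d(z)\,d(z')\min\{d(z),d(z')\}\bigr)^{-1/2}.
\end{equation}
For unit vectors $v,v'$ and a matrix $K$ with $\|K\|\le1$,
\[
\bigl\|v^\top G(z)KG(z')v'-v^\top MKM'v'-\tau(z,z')\,\phi(MKM')\,v^\top MM'v'\bigr\|_{L^p}\le N^\epsilon\Lambda .
\]
\end{theorem}

\subsection{Organization}
Section~\ref{sec2} derives the theorems from two propositions, one on inner products and one on the Gaussian coupling. These are proved in Sections~\ref{sec3} and~\ref{sec4}. Section~\ref{sec5} lists open questions. The two longer auxiliary proofs and the comparison with \cite{CO} are in the appendices.

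\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Fn\cdot$ for the Frobenius norm. The transpose $\top$ involves no conjugation. The distance $\cW_p(X,X')$ is the infimum of $(\EE\Fn{X-X'}^p)^{1/p}$ over all couplings. Constants $c,C>0$ are independent of $N$, and $a\asymp b$ means $cb\le a\le Cb$.

We write $X\prec\lambda$ or $X=O_\prec(\lambda)$ if, for all $\epsilon,D>0$, we have $\PP(|X|>N^\epsilon\lambda)\le N^{-D}$ for large $N$, uniformly in the deterministic parameters. In all our uses $\lambda\ge N^{-C}$ and $\|X\|_{L^p}\le C_pN^C$. The relation is then equivalent to $\|X\|_{L^p}\le N^\epsilon\lambda$ for all $p,\epsilon$ and large $N$.

\section{The Proofs of the Main Results}\label{sec2}
By orthogonal invariance of $O$ and $\Xi$, we may assume that $A$ and $B$ are diagonal. We put $H\doteq O^\top AO$ and $W\doteq O^\top E_AO$.

\subsection{The Deterministic Estimates}
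Call a pair $(z,z')$ \emph{opposite} if both points lie in $\cD_{\rm b}$ and $\Im z\,\Im z'<0$. Write $[f]\doteq f(z)-f(z')$.

\begin{lemma}\label{det}
The following statements hold uniformly for $z,z'\in\cD$.
\begin{enumerate}
\item[(a)] The quantities $\|M_X\|$, $\|M_X^{-1}\|$, $|m|$ and $1/|m|$ are at most $C$. On $\cD_{\rm b}$ we also have $|\Im m|\ge c$ and $|\partial_zm|\le C$.
\item[(b)] We have $\alpha(z,\bar z)\asymp\beta(z,\bar z)\asymp1$ and $1-\rho(z)\asymp d(z)$. Hence $\tau(z,\bar z)\asymp1/d(z)$.
\item[(c)] If $(z,z')$ is not opposite, then $|\alpha(z,z')\beta(z,z')|\le1-c$. If it is opposite, then
\begin{equation}\label{closed}
\phi(M_B(z)M_B(z'))=\frac{[m]}{[\omega_B]},\qquad \Bigl|\frac{[m]}{[\omega_B]}\Bigr|\ge c,\qquad
\tau(z,z')=\frac{[\omega_B]}{[m]}\Bigl(\frac{[\omega_B]}{[z]}-1\Bigr).
\end{equation}
\item[(d)] If $z$ is not real, then $|\tau(z,z)|\le(1-c)\,\tau(z,\bar z)$.
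\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The Gaussian law \eqref{cov} exists. Indeed, let $e_X(z)\in\CC^N$ be the diagonal of $E_X(z)/\sqrt N$. Since $\rho<1$, the vector
\[
\psi(z,u)\doteq\bigoplus_{j\ge0}e_A(z)^{\otimes(j+1)}\otimes e_B(z)^{\otimes j}\otimes\frac u{m(z)}
\]
is square summable. It satisfies $\psi(z,u)^\top\psi(z',u')=\tau(z,z')u^\top u'$ and $\psi(\bar z,\bar u)=\overline{\psi(z,u)}$. We can therefore take $\Xi_{ia}=\sqrt{d_a/N}\,\psi(z_a,u_a)^\top g_i$, where the $g_i$ are independent sequences of real standard Gaussian variables.

\subsection{The Fixed-Point Equation}
For $z\in\cD$ and deterministic $u\in\CC^N$ with $\|u\|\le1$, put
\[
x\doteq GM_B^{-1}u,\qquad \gamma\doteq Qu,\qquad \tg\doteq E_B\gamma+u/m .
\]
Replacing $(z,u)$ by $(\bar z,\bar u)$ conjugates all three vectors.

\begin{lemma}\label{alg}
We have
\begin{gather}
x=u+M_B\gamma,\qquad \gamma=-(H-z+\omega_B)x,\qquad \tg=(H-\omega_A)x,\qquad \gamma=W\tg,\label{ids}\\
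I-WE_B=m^{-1}(H-\omega_A)^{-1}(H+B-z)M_B .\label{factor}
\end{gather}
\end{lemma}
\begin{proof}
The first identity is the definition of $Q$. The second follows from it and from $(H+B-z)x=M_B^{-1}u$. Next, $\tg=x/m-\gamma$, which gives the third by \eqref{sub}. Consequently $W\tg=x/m-\tg=\gamma$. Finally, expanding the product gives
\[
m(H-\omega_A)(I-WE_B)(B-\omega_B)=H+B-\omega_A-\omega_B-1/m=H+B-z.\qedhere
\]
\end{proof}

Let $\Delta_B\doteq G-M_B$, $\Delta_A\doteq OGO^\top-M_A$ and $\ell(z)\doteq\log|\det(I-WE_B)|$. The next lemma follows from \cite{BES} by standard arguments, and we claim no novelty for it.

\begin{lemma}\label{local}
Let $z\in\cD$ and $d=d(z)$. For deterministic unit vectors $v,w\in\CC^N$ and $X\in\{A,B\}$,
\[
v^\top\Delta_Xw\prec(Nd)^{-1/2},\qquad \ell(z)\prec1/d .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

For deterministic $K$ and $v$ of bounded norm, we deduce
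\begin{equation}\label{basic}
\phi(K\Delta_X)\prec(Nd)^{-1/2},\qquad v^\top\gamma\prec(Nd)^{-1/2},\qquad \|\gamma\|+\|\tg\|\le C\|x\|\prec d^{-1/2}.
\end{equation}
For the first bound, write the trace as an average of $N$ bilinear forms. The last bound is immediate for real $z$. For nonreal $z$ it follows from $\|Gy\|^2=\Im(y^*Gy)/\Im z$.

\subsection{The Non-Asymptotic Analysis}
Primes denote the objects associated with a second pair $(z',u')$.

\begin{proposition}\label{gram}
Let $z,z'\in\cD$, and let $u,u',K$ be deterministic with norms at most $1$. With $\Lambda$ as in \eqref{Lambda},
\begin{align*}
\gamma^\top K\gamma'&=\phi(K)\,\tau(z,z')\,u^\top u'+O_\prec(\Lambda),\\
\tg^\top\tg'&=\widetilde\tau(z,z')\,u^\top u'+O_\prec(\Lambda),\\
\gamma^\top\tg'&=O_\prec(\Lambda).
\end{align*}
\end{proposition}

\begin{proposition}\label{couple}
In the setting of Theorem~\ref{th3}, suppose that $S\ge\kappa I$ with $N^{-1}\le\kappa\le1$. Then
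\[
\cW_p(\Gamma,\Xi)\le N^\epsilon\,\frac{\|S\|^{1/2}}\kappa\,\frac k{\sqrt{Nd}} .
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{th1}}
If $k>Nd/10$, any coupling gives the claim, since $\Fn{QU}+\Fn\Xi\prec\sqrt{k/d}$. Assume $k\le Nd/10$.

For nonreal $z$, apply Proposition~\ref{couple} with $z_a=z$ and with the columns of $U$ as the vectors $u_a$. The eigenvalues of $S$ are $\frac d2(\tau(z,\bar z)\pm|\tau(z,z)|)$. They are of order one by Lemma~\ref{det}(b),(d). Dividing by $\sqrt d$ gives the claim.

For real $z$, the matrix $Q$ is real. Add one orthonormal column to $U$ if $k$ is odd, and put $u_a=(U_{2a-1}+{\rm i}U_{2a})/\sqrt2$, where $U_j$ is the $j$th column. Then $u_a^\top u_b=0$ and $u_a^*u_b=\delta_{ab}$, so $S=\frac12\tau(z,z)I$. Apply Proposition~\ref{couple} and separate real and imaginary parts.\qed

\subsection{Proof of Theorem~\ref{th2}}
Let $w$ be the supremum in the theorem, and put $\tau_0\doteq\tau(z,\bar z)\asymp1/d$. Since $\epsilon$ is arbitrary, constant factors do not matter. For a real symmetric matrix $R$ and a uniformly random orthonormal pair $u,v$, the fourth moments of the sphere give
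\begin{equation}\label{sphere}
\EE(u^\top Ru)^2=\frac{(\tr R)^2+2\tr R^2}{N(N+2)},\qquad
\EE(u^\top Rv)^2=\frac{\tr R^2-(\tr R)^2/N}{(N-1)(N+2)} .
\end{equation}

\emph{The case $d\ge N^{-2\epsilon}$.} It suffices to prove $w\ge ck\sqrt{\tau_0/N}$. The matrix $U^\top QU$ is symmetric, whereas the antisymmetric part of $U^\top\Xi$ has mean squared Frobenius norm $k(k-1)\tau_0/(2N)$. This settles $k\ge2$.

For $k=1$, apply \eqref{sphere} to $\Re Q$ and $\Im Q$. For uniform $u$ independent of $O$, this gives $\EE|u^\top Qu|^2\ge\frac2{N+2}\EE\|Qu\|^2$. Comparing both sides with $\Xi$ for each fixed $u$, we get
\[
\sqrt{\tau_0/N}+w\ge\sqrt{2/(N+2)}\,(\sqrt{\tau_0}-w).
\]
Hence $w\ge c\sqrt{\tau_0/N}$.

\emph{The case $d<N^{-2\epsilon}$.} Now $z\in\cD_{\rm b}$, and we may assume $d=\eta=\Im z$. By \eqref{basic} and Lemma~\ref{det}(a), both $\phi(G(z))$ and $\phi(G(z+{\rm i}\eta))$ equal $m(z)+o(1)$ outside an event of probability at most $N^{-D}$. We have
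\[
\frac\eta{t^2+\eta^2}-\frac12\,\frac{2\eta}{t^2+4\eta^2}\le\frac{3\eta^3}{(t^2+\eta^2)^2}\qquad(t\in\RR).
\]
Outside the exceptional event it follows that $\phi((G^*G)^2)\ge c\eta^{-3}$, while $\phi(G^*G)\le C/\eta$.

Since $G=M_B+M_BQM_B$, the same two bounds hold for $Q$. Let $R$ be the entrywise real part of $Q^*Q$. The trace of a product of two positive semidefinite matrices is nonnegative, so $\tr R^2\ge\frac12\tr(Q^*Q)^2$. Thus $\tr R^2-(\tr R)^2/N\ge cN\eta^{-3}$.

Take $U$ uniformly random and independent of $O$, and put $X=QU$. Apply \eqref{sphere} to $R-\tau_0I$, and compute the Gaussian moments directly. This gives
\begin{equation}\label{gramgap}
\EE\Fn{X^*X-\tau_0I}^2\ge\frac{ck^2}{N\eta^3},\qquad
\EE\Fn{\Xi^*\Xi-\tau_0I}^2\le\frac{Ck^2}{N\eta^2}.
\end{equation}

The function $v\mapsto\|Qv\|$ on the real unit sphere is $C/\eta$-Lipschitz, and its mean is at most $\phi(Q^*Q)^{1/2}$. Concentration on the sphere, with a union bound over a $\frac12$-net of at most $5^k$ unit vectors in $\RR^k$, yields
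\[
\|X\|^2\prec\lambda\doteq\frac1\eta\Bigl(1+\frac k{N\eta}\Bigr).
\]
Also $\|\Xi\|^2\prec1/\eta\le\lambda$. For each fixed $U$, take an optimal coupling and use
\[
\Fn{X^*X-\Xi^*\Xi}\le(\|X\|+\|\Xi\|)\,\Fn{X-\Xi}.
\]
The mean square of the left side is at most $4N^\epsilon\lambda w^2$, plus the contribution of the events $\|X\|^2>N^\epsilon\lambda$ and $\|\Xi\|^2>N^\epsilon\lambda$. By Cauchy--Schwarz, this contribution has a bound depending only on the marginal laws, whose average over $U$ is at most $N^{-10}$. As $\eta\to0$, \eqref{gramgap} gives $N^\epsilon\lambda w^2\ge ck^2/(N\eta^3)$. This is the claim.\qed

\subsection{Proof of Theorem~\ref{th3}}
The second assertion is a case of Proposition~\ref{couple}. For the first, let $\theta\doteq(k^2/(Nd))^{1/6}$. If $\theta\ge1$, any coupling suffices by \eqref{basic}.

Otherwise, choose $2k$ real orthonormal vectors $v_a,v_a'$ orthogonal to every $\Re u_b$ and $\Im u_b$. Replace $u_a$ by $u_a+\theta(v_a+{\rm i}v_a')/\sqrt2$, and call the resulting objects $\Gamma_\theta,\Xi_\theta,S_\theta$. The new vectors have norm at most $2$, which affects only constants. By \eqref{basic}, $\Fn{\Gamma_\theta-\Gamma}\prec\theta\sqrt k$.

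By \eqref{cov}, the law of $\Xi_\theta$ is that of $\Xi$ plus an independent matrix of independent circular Gaussian entries. Their variance in column $a$ is $\theta^2d_a\tau(z_a,\bar z_a)/N\asymp\theta^2/N$. Hence
\[
\cW_p(\Xi_\theta,\Xi)\le C_p\theta\sqrt k,\qquad S_\theta\ge c\theta^2I,\qquad \|S_\theta\|\le\tr S_\theta\le Ck .
\]
Since $\theta^2\ge N^{-1/3}$, Proposition~\ref{couple} applies and gives $\cW_p(\Gamma_\theta,\Xi_\theta)\le CN^\epsilon\sqrt k\,\theta^{-2}\theta^3$. The triangle inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{th4}}
Take $u=Mv$ and $u'=M'v'$, which have bounded norms. By \eqref{ids},
\[
v^\top G(z)KG(z')v'=(u+M\gamma)^\top K(u'+M'\gamma').
\]
The two mixed terms are $O_\prec(\Lambda)$ by \eqref{basic}. Apply Proposition~\ref{gram} to $\gamma^\top MKM'\gamma'$.\qed

\section{Proof of Proposition~\ref{gram}}\label{sec3}
\subsection{Integration by Parts}
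We first show that
\begin{align}
\vartheta_B&\doteq\gamma'^\top K\gamma-\phi(K)\,\gamma'^\top\gamma\prec\Lambda,\label{thB}\\
\vartheta_A&\doteq\tg'^\top\widetilde K\tg-\phi(K)\,\tg'^\top\tg\prec\Lambda,\qquad \widetilde K\doteq O^\top KO.\label{thA}
\end{align}
For a real antisymmetric matrix $\Omega$, let $\partial_\Omega F(O)\doteq\frac{\rm d}{{\rm d}t}F(Oe^{-t\Omega})|_{t=0}$. Extend this complex linearly in $\Omega$. For deterministic $\Omega$, Haar invariance gives $\EE\,\partial_\Omega F=0$. Moreover, $\partial_\Omega H=\Omega H-H\Omega$, and likewise for $\widetilde K$.

Let $\partial_{ij}$ correspond to $\Omega=e_ie_j^\top-e_je_i^\top$. For vector-valued functions $f,g$ of $O$, put $\dv(f,g)\doteq\frac1N\sum_{i,j}\partial_{ij}(f_ig_j)$. Then
\begin{equation}\label{ibp}
\EE[\dv(f,g)\,F]=-\frac1N\,\EE\bigl[\partial_\Omega F\big|_{\Omega=fg^\top-gf^\top}\bigr].
\end{equation}
Summing over $i,j$ gives the following contributions to $\dv(f,g)$:
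\begin{equation}\label{rule}
\begin{aligned}
&\text{a term $P\Omega y$ in $\partial_\Omega f$ contributes }&&\phi(P)\,y^\top g-\tfrac1N\,y^\top Pg,\\
&\text{a term $P\Omega y$ in $\partial_\Omega g$ contributes }&&-\phi(P)\,y^\top f+\tfrac1N\,y^\top Pf.
\end{aligned}
\end{equation}

We have $\partial_\Omega x=-G(\Omega H-H\Omega)x$, and $H$ may be shifted by a scalar in this commutator. Put $\widetilde H=H-\omega_A$ and $\widetilde\Delta=O^\top\Delta_AO=G-\widetilde H^{-1}$. Using \eqref{ids}, we obtain
\begin{align}
\partial_\Omega\gamma&=\Omega\gamma+M_B^{-1}\Delta_B\,\Omega\gamma-M_B^{-1}\Delta_BM_B^{-1}\,\Omega x,\label{dg}\\
\partial_\Omega\tg&=-\widetilde H\widetilde\Delta\,\Omega\tg+\widetilde H\widetilde\Delta\widetilde H\,\Omega x.\label{dtg}
\end{align}

Let $d_*=\min\{d(z),d(z')\}$, and take $(f,g)=(K\gamma,\gamma')$. Every matrix $P$ in \eqref{rule} has norm at most $C/d_*$. If $P$ contains $\Delta_B$ or $\Delta_B'$, then $\phi(P)\prec(Nd_*)^{-1/2}$ by \eqref{basic}. Also $(Nd_*)^{-1/2}\|x\|\|x'\|\prec\Lambda$ and $Nd_*\ge1$. Only the first term of \eqref{dg} therefore contributes more than $O_\prec(\Lambda)$, and
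\[
\dv(K\gamma,\gamma')=-\vartheta_B+O_\prec(\Lambda).
\]

Next take $(f,g)=(\widetilde K\tg,\tg')$. Then $\partial_\Omega f=\Omega\widetilde K\tg-\widetilde K\Omega\tg+\widetilde K\partial_\Omega\tg$. Each trace arising from \eqref{dtg} has the form $\phi(K_0\Delta_A)$ or $\phi(K_0\Delta_A')$, with $K_0$ bounded and deterministic. The same estimates give
\[
\dv(\widetilde K\tg,\tg')=\vartheta_A+O_\prec(\Lambda).
\]

Let $\vartheta$ be either quantity, with its pair $(f,g)$. Equations \eqref{dg} and \eqref{dtg} give
\[
|\partial_\Omega\vartheta|+|\partial_\Omega\bar\vartheta|\le C\|\Omega\|\,\|x\|\,\|x'\|/d_* .
\]
For $\Omega=fg^\top-gf^\top$ we have $\|\Omega\|\le C\|x\|\|x'\|$, so the right side is $O_\prec(N\Lambda^2)$. Apply \eqref{ibp} with $F=\vartheta^{r-1}\bar\vartheta^{\,r}$ for an integer $r\ge1$. H\"older's inequality yields
\[
\|\vartheta\|_{L^{2r}}^{2r}\le N^\epsilon\Lambda\,\|\vartheta\|_{L^{2r}}^{2r-1}+N^{2\epsilon}\Lambda^2\,\|\vartheta\|_{L^{2r}}^{2r-2}.
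\]
Thus $\|\vartheta\|_{L^{2r}}\le2N^\epsilon\Lambda$ for every $r,\epsilon$ and large $N$. This proves \eqref{thB} and \eqref{thA}.

\subsection{Solving for the Inner Products}
Write $s=\gamma^\top\gamma'$ and $\tilde s=\tg^\top\tg'$, and evaluate the kernels at $(z,z')$. Insert $\tg=E_B\gamma+u/m$ and $\gamma=W\tg$. Since $\phi(E_B)=0$, equations \eqref{basic}, \eqref{thB} and \eqref{thA} give
\begin{equation}\label{system}
\gamma^\top\tg'=O_\prec(\Lambda),\qquad
\tilde s=\beta s+\frac{u^\top u'}{mm'}+O_\prec(\Lambda),\qquad
s=\alpha\tilde s+O_\prec(\Lambda).
\end{equation}
As $\widetilde\tau=\beta\tau+1/(mm')$, it remains to prove $s=\tau\,u^\top u'+O_\prec(\Lambda)$. If $(z,z')$ is not opposite, this follows from \eqref{system} and $|1-\alpha\beta|\ge c$.

For an opposite pair the system may be nearly singular, so we compute $x^\top x'$ in two ways. From $x=u+M_B\gamma$, together with \eqref{basic} and \eqref{thB},
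\[
x^\top x'=u^\top u'+\phi(M_BM_B')\,s+O_\prec(\Lambda).
\]
On the other hand, $GG'=(G-G')/[z]$ and $M_B-M_B'=[\omega_B]M_BM_B'$. Since $|[z]|\ge d(z)+d(z')\ge\sqrt{d(z)d(z')}$, Lemma~\ref{local} gives
\[
x^\top x'=\frac{[\omega_B]}{[z]}\,u^\top u'+O_\prec(\Lambda).
\]
Comparing the two expressions and using \eqref{closed} completes the proof.\qed

\section{Proof of Proposition~\ref{couple}}\label{sec4}
Put $n\doteq2k\le N/5$. In this section we identify $X\in\CC^{N\times k}$ with $[\Re X,\Im X]\in\RR^{N\times n}$. Transposes, Gram matrices and densities refer to this real form. Let $\sigma\doteq N^{-4}$ and $\zeta\doteq N^{-26}$. Let $Z\in\RR^{N\times n}$ be a standard Gaussian matrix independent of everything else, and let $\varphi_\sigma$ be the density of $\sigma Z$.

\subsection{A Bound for Rotation-Invariant Densities}
\begin{lemma}\label{volume}
Let $P$ be an orthogonal projection of rank $n$ in $\RR^N$. Let $Z_0\in\RR^{N\times n}$ be random with $\Fn{Z_0}\le N^2$. Suppose that $RZ_0$ has the law of $Z_0$ for every orthogonal $R$ with $RP=P$. Then the density $f$ of $Z_0+\sigma Z$ satisfies, for $\Fn X\le N$,
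\[
\log f(X)\le-\frac{Nn}2\log\frac{2\pi e}N-\frac N2\log\det\bigl(X^\top(I-P)X+\zeta I\bigr)+Cn^2\log N .
\]
\end{lemma}
\begin{proof}
Use coordinates adapted to $P$, and split $X$ into $X_1\in\RR^{n\times n}$ and $X_2\in\RR^{N_1\times n}$, where $N_1=N-n$. Put $S_0=X_2^\top X_2$. Let $\mathcal T$ be the set of $X'$ for which all entries of
\[
X_1'-X_1\qquad\text{and}\qquad X_2'^\top X_2'-S_0-2n\zeta I
\]
have absolute value at most $\zeta$.

For $X'\in\mathcal T$, the matrix $S'=X_2'^\top X_2'$ satisfies $S_0+n\zeta I\le S'\le S_0+3n\zeta I$. By polar decomposition there is an orthogonal $R$ such that
\[
\Fn{RX_2'-X_2}=\Fn{S'^{1/2}-S_0^{1/2}}\le\sqrt n\,\|S'-S_0\|^{1/2}\le n\sqrt{3\zeta}.
\]
Thus a rotation preserving $f$ brings $X'$ within distance $N^{-12}$ of $X$. Since $f=\EE\varphi_\sigma(\cdot-Z_0)$, we have $\Fn{\nabla\log f}\le2N^2/\sigma^2=2N^{10}$ on the ball of radius $2N$. Hence $f\ge f(X)/e$ on $\mathcal T$, and so $f(X)\le e/\operatorname{vol}(\mathcal T)$.

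The image of Lebesgue measure under $X_2'\mapsto S'$ has density
\[
\frac{\pi^{N_1n/2}}{\Gamma_n(N_1/2)}(\det S')^{(N_1-n-1)/2},\qquad
\Gamma_n(t)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(t-j/2);
\]
see \cite[Section~2.1]{Mui}. Stirling's formula gives $\log\Gamma_n(N_1/2)\le\frac{Nn}2\log\frac N{2e}+Cn^2$. The two boxes defining $\mathcal T$ have joint volume at least $e^{-Cn^2\log N}$. Therefore
\[
\log\operatorname{vol}(\mathcal T)\ge\frac{Nn}2\log\frac{2\pi e}N+\frac{N-2n-1}2\log\det(S_0+\zeta I)-Cn^2\log N .
\]
Finally, $|\log\det(S_0+\zeta I)|\le Cn\log N$, so we may replace $N-2n-1$ by $N$.
\end{proof}

The next estimate does not require $\delta$ to be small. This is what allows $k$ to approach $Nd$.

\begin{lemma}\label{proj}
Let $X,Y\in\RR^{N\times n}$, and suppose that $\Fn{X^\top X-I}$, $\Fn{Y^\top Y-I}$ and $\Fn{Y^\top X}$ are at most $\delta$. There is an orthogonal projection $P$ of rank $n$ with $PY=Y$ such that $\Pi\doteq X^\top PX$ satisfies $\tr\Pi\le8\delta^2$ and $\Fn\Pi\le4\delta$.
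\end{lemma}
\begin{proof}
Let $P$ project onto the $n$ left singular vectors in a thin singular value decomposition of $Y$. Write $P=P_1+P_2$, where $P_1$ corresponds to the squared singular values that are at least $1/2$. Then $\Fn{P_1X}^2\le2\Fn{Y^\top X}^2\le2\delta^2$.

The rank $r$ of $P_2$ is at most $4\delta^2$. The quantity $\Fn{P_2X}^2$ is at most the sum of the $r$ largest eigenvalues of $X^\top X$, which is at most $r+\sqrt r\,\delta\le6\delta^2$. This proves the first bound. Since $0\le\Pi\le X^\top X$,
\[
\Fn\Pi^2\le\tr(\Pi X^\top X)\le8\delta^2+\delta\Fn\Pi,
\]
which gives the second.
\end{proof}

\subsection{The Gaussian Domination}
Define maps on $\CC^{N\times k}$, column by column, by
\[
Y(X)_a\doteq E_B(z_a)X_a+\frac{\sqrt{d_a}\,u_a}{m(z_a)},\qquad
(\mathcal A_OY)_a\doteq O^\top E_A(z_a)O\,Y_a,\qquad
F_O(X)\doteq X-\mathcal A_OY(X).
\]
By Lemma~\ref{alg}, $F_O$ is an affine bijection with $F_O(\Gamma)=0$. Its inverse is $C/d$-Lipschitz, and its real Jacobian is $\exp(2\sum_a\ell(z_a))$. Put $\Gamma^\sigma\doteq F_O^{-1}(\sigma Z)$. Then
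\begin{equation}\label{noise}
\Fn{\Gamma^\sigma-\Gamma}\prec N^{-2},
\end{equation}
and the conditional density of $\Gamma^\sigma$ given $O$ is
\begin{equation}\label{density}
X\longmapsto\exp\Bigl(2\sum_a\ell(z_a)\Bigr)\,\varphi_\sigma\bigl(X-\mathcal A_OY(X)\bigr).
\end{equation}

We have $S=\EE[\Xi^\top\Xi]$ and $\|S\|\le Ck$. Define $T\doteq\EE[Y(\Xi)^\top Y(\Xi)]$. Let $R_i$ be the real $n\times n$ matrix that multiplies the $a$th complex coordinate of a row by $E_B(z_a)_{ii}$. The matrix $R_i^\top R_i$ is diagonal, with entries $|E_B(z_a)_{ii}|^2$. Hence
\begin{equation}\label{Tlow}
T\ge\frac1N\sum_iR_i^\top SR_i\ge\kappa\min_a\beta(z_a,\bar z_a)\,I\ge c\kappa I .
\end{equation}
Since $\widetilde\tau=\beta\tau+1/(mm')$, the matrix $T$ is obtained from $S$ by replacing $\tau$ with $\widetilde\tau$ in \eqref{cov}. Apply Proposition~\ref{gram} to the pairs $(z_a,u_a)$ and their conjugates. It shows that every entry of
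\[
\Gamma^\top\Gamma-S,\qquad Y(\Gamma)^\top Y(\Gamma)-T,\qquad Y(\Gamma)^\top\Gamma
\]
is $O_\prec((Nd)^{-1/2})$. By \eqref{basic} and \eqref{noise}, the same holds with $\Gamma^\sigma$ in place of $\Gamma$.

Fix $\epsilon,D>0$, and put $\delta\doteq N^\epsilon k/(\kappa\sqrt{Nd})$. Write $\widehat X=XS^{-1/2}$ and $\widehat Y=Y(X)T^{-1/2}$. Let $\mathcal G$ be the deterministic set of $X$ with $\Fn X\le N$ for which $(\widehat X,\widehat Y)$ satisfies the hypotheses of Lemma~\ref{proj}. By the preceding estimates and Lemma~\ref{local}, the event
\[
\mathcal E\doteq\{\Gamma^\sigma\in\mathcal G\}\cap\Bigl\{\sum_a\ell(z_a)\le N^\epsilon k/d\Bigr\}
\]
has probability at least $1-N^{-D}$.

Fix $X\in\mathcal G$, so that $Y=Y(X)$ is deterministic. Take $P$ and $\Pi$ from Lemma~\ref{proj}, applied to $(\widehat X,\widehat Y)$. If $R$ is orthogonal with $RP=P$, then $RY=Y$, and hence $R\mathcal A_OY=\mathcal A_{OR^\top}Y$. Also $\Fn{\mathcal A_OY}\le CN$. Thus Lemma~\ref{volume} applies to $Z_0=\mathcal A_OY$.

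The density $q$ of $\Xi$ is given by
\[
\log q(X)=-\frac{Nn}2\log\frac{2\pi}N-\frac N2\log\det S-\frac N2\tr\widehat X^\top\widehat X .
\]
With $\Sigma\doteq\widehat X^\top\widehat X-\Pi+\zeta S^{-1}$, we conclude that
\[
\log\frac{\EE\,\varphi_\sigma(X-\mathcal A_OY)}{q(X)}\le\frac N2\bigl(\tr\Pi+\tr\Sigma-n-\log\det\Sigma\bigr)+Cn^2\log N .
\]
Here $\tr\Pi\le8\delta^2$, $\Fn{\Sigma-I}\le6\delta$ and $\Sigma\ge N^{-28}I$. For $t\ge N^{-28}$ we have $t-1-\log t\le C(t-1)^2\log N$. As $n^2\le4N\delta^2$, the right side is at most $CN\delta^2\log N$.

Now integrate \eqref{density}, using the bound on the Jacobian that holds on $\mathcal E$. For every Borel set $\mathcal F$, we obtain
\begin{equation}\label{dom}
\PP(\Gamma^\sigma\in\mathcal F)\le e^L\,\PP(\Xi\in\mathcal F)+N^{-D},\qquad L\doteq N^{3\epsilon}\frac{k^2}{\kappa^2d}.
\end{equation}

\subsection{The Coupling}
In the norm $|X|_S\doteq\sqrt N\Fn{XS^{-1/2}}$, the matrix $\Xi$ is a standard Gaussian vector. Let $\mathcal F^r$ be the closed $r$-neighborhood of a closed set $\mathcal F$ in this norm. Gaussian concentration \cite{Mau} gives
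\[
\PP(\Xi\in\mathcal F)\,\PP(\Xi\notin\mathcal F^r)\le e^{-r^2/4}.
\]
Take $r=2\sqrt{L+2D\log N}$. If $\PP(\Gamma^\sigma\in\mathcal F)>2N^{-D}$, then \eqref{dom} gives $\PP(\Xi\in\mathcal F)\ge e^{-L}N^{-D}$, and so $\PP(\Xi\notin\mathcal F^r)\le N^{-D}$. In all cases,
\[
\PP(\Gamma^\sigma\in\mathcal F)\le\PP(\Xi\in\mathcal F^r)+2N^{-D}.
\]
By Strassen's theorem \cite{Str}, this inequality for all closed $\mathcal F$ implies that there is a coupling with $\PP(|\Gamma^\sigma-\Xi|_S>r)\le2N^{-D}$. Outside this event,
\[
\Fn{\Gamma^\sigma-\Xi}\le\frac{\|S\|^{1/2}r}{\sqrt N}\le N^{2\epsilon}\frac{\|S\|^{1/2}}\kappa\frac k{\sqrt{Nd}} .
\]
The last expression is at least $N^{-1/2}$. For $D$ large in terms of $p$, Cauchy--Schwarz shows that the exceptional event contributes at most $N^{-1}$ to the $L^p$ distance. Together with \eqref{noise}, this proves the proposition.\qed

\section{Outlook}\label{sec5}
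Our local results exclude the spectral edges. There the system \eqref{system} is also nearly singular for two points in the same half-plane. The local law of \cite{BESedge} would be the natural input at a regular edge.

We have not removed the factors $N^\epsilon$, and we do not claim that the exponent $1/6$ in Theorem~\ref{th3} is optimal. It comes from regularizing a possibly singular covariance matrix.

Finally, Lemma~\ref{volume} uses exact rotational invariance. The question raised in \cite{CO} of replacing $O$ by a structured random matrix is therefore not addressed by our argument.

\appendix
\section{Proof of Lemma~\ref{det}}\label{appA}
\emph{Away from $J$.} Let $\cD_\infty\doteq\{z\in\CC:\dist(z,J)\ge c_0\}$, which contains $\cD_{\rm r}\cup\cD_{\rm c}$. Put $r\doteq1/(1+|z|)$.

For an eigenvalue $b_i$ of $B$, the function $(b_i-\omega_B(z))^{-1}$ maps the upper half-plane to itself and behaves like $-1/z$ at ${\rm i}\infty$. It is thus the Stieltjes transform of a probability measure $\nu_i$. The average of the $\nu_i$ is $\mu_A\boxplus\mu_B$, so each $\nu_i$ is supported in $J$.

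Let $z\in\cD_\infty$, let $t_0$ be the nearest point of $J$, and let $\chi=(t_0-z)/|t_0-z|$. For $t\in J$,
\[
\Re\frac{\chi}{t-z}\ge\frac{\dist(z,J)}{|t-z|^2}\ge cr .
\]
Hence the Stieltjes transform of any probability measure on $J$ has modulus of order $r$. It also equals $-1/z+O(|z|^{-2})$ at infinity. The same reasoning applies to $A$. So $\omega_X$ extends analytically to $\CC\setminus J$, and on $\cD_\infty$
\begin{equation}\label{outer}
|m|\asymp r,\qquad \|G\|+\|M_X\|+\|E_X\|\le Cr,\qquad \|M_X^{-1}\|\le C/r,\qquad |\omega_X-z|\le C .
\end{equation}
For nonreal $z\in\cD_\infty$ we also get $\Im\omega_B/\Im z=|b_i-\omega_B|^2\int|t-z|^{-2}{\rm d}\nu_i(t)\le C$.

\emph{In the bulk.} Under the three-point condition, \cite[Lemma~5.1 and Corollary~5.2]{BESstab}, restated in \cite[Lemma~3.1]{BESrate}, give
\[
|\omega_X|\le C,\qquad\Im\omega_X\ge c,\qquad|\partial_z\omega_X|\le C
\]
for $\Re z\in\mathcal I$, $0<\Im z\le1$ and large $N$. With $m=\phi(M_B)$ and \eqref{outer}, this proves (a).

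\emph{The kernels.} Let $z,z'$ lie in different open half-planes. The resolvent identity gives $\phi(M_XM_X')=[m]/[\omega_X]$, and \eqref{sub} gives $[m]/(mm')=[\omega_A]+[\omega_B]-[z]$. Therefore
\[
\alpha=\frac{[\omega_B]-[z]}{[\omega_A]},\qquad\beta=\frac{[\omega_A]-[z]}{[\omega_B]},\qquad
1-\alpha\beta=\frac{[z][m]}{mm'[\omega_A][\omega_B]} .
\]
This proves \eqref{closed}, where the lower bound uses $|\Im[m]|\ge c$. Taking $z'=\bar z$ proves \eqref{rho}.

The bounds on $\Im\omega_X$ now give $1-\rho\asymp|\Im z|$ on $\cD_{\rm b}$, and $1-\rho\ge c$ on $\cD_\infty$. At real points the latter holds by continuity.

Next, $|m|^2\beta(z,\bar z)$ is the variance of $(b-\omega_B)^{-1}$ under $\mu_B$. By (a), it is comparable on $\cD$ to the variance of $\mu_B$, which is bounded below. The same holds for $\alpha$, and (b) follows.

Cauchy--Schwarz gives $|\alpha\beta|\le\sqrt{\rho(z)\rho(z')}$. This proves (c) when one of the two points lies in $\cD_\infty$.

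Now let $z,z'\in\cD$ both lie in the open upper half-plane, and suppose that ${\rm F}_B$ has at least three support points. The other cases are symmetric. The values $\omega=\omega_B(z)$ and $\omega'=\omega_B(z')$ range over a compact subset of that half-plane. Under ${\rm F}_B$, equality in Cauchy--Schwarz for the centered functions would require
\[
(b-\omega)^{-1}=c_1(b-\bar\omega')^{-1}+c_2
\]
on the support. Clearing denominators gives a polynomial in $b$ of degree at most two with three roots. Its value at $b=\omega$ is $\omega-\bar\omega'\ne0$, a contradiction. Compactness and weak convergence of $\mu_B$ therefore give
\[
|\alpha(z,z')\beta(z,z')|\le(1-c)\sqrt{\rho(z)\rho(z')}
\]
for large $N$. For $z=z'$ this strictness is also the content of \cite[Lemma~3.1]{BESstab}. This completes (c). Finally,
\[
\frac{|\tau(z,z)|}{\tau(z,\bar z)}\le\frac{1-\rho}{1-\rho+c\rho}\le\frac1{1+c\rho},
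\]
and $\rho$ is bounded below by (b). This proves (d).\qed

\section{Proof of Lemma~\ref{local}}\label{appB}
By conjugation we may assume $\Im z\ge0$. Since $OGO^\top=(A+OBO^\top-z)^{-1}$, each argument for $\Delta_B$ also applies to $\Delta_A$.

We use the following concentration inequality \cite[Chapter~5]{Mec}. If $F$ is $L$-Lipschitz on ${\rm SO}(N)$ in the Frobenius norm, then $\PP(|F-\EE F|>t)\le Ce^{-cNt^2/L^2}$. It applies to functions of $H$, because changing the sign of one row of $O$ leaves $H$ unchanged.

\emph{Bilinear forms in the bulk.} Under Assumption~\ref{as} and the three-point condition, \cite[Theorem~2.5 and Appendix~A]{BES} states that
\[
\max_{i,j}|(\Delta_B)_{ij}|\prec(N\Im z)^{-1/2}
\]
uniformly on $\cD_{\rm b}$. (The labels of $\omega_A$ and $\omega_B$ are interchanged there.) Let $\varepsilon_i$ be independent random signs. Since $B$ is diagonal, $v^\top\Delta_Bw$ has the law of
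\[
\sum_iv_iw_i(\Delta_B)_{ii}+\sum_{i\ne j}\varepsilon_i\varepsilon_j\,v_iw_j(\Delta_B)_{ij}.
\]
By hypercontractivity, the $L^p$ norm of a quadratic polynomial in independent signs is at most $C_p$ times its $L^2$ norm. Given $O$, the $L^p$ norm of this expression is thus at most $C_p\max_{i,j}|(\Delta_B)_{ij}|$. This proves the first claim on $\cD_{\rm b}$.

\emph{An equation for the mean.} Put $s\doteq\phi(G)-m$ and $h_X\doteq-\phi(M_X^{-1}\Delta_X)$. Equation \eqref{sub} gives $h_A+h_B=-s/m$. With $\widehat H=H-z+\omega_B$, we have $\Delta_B=-M_B\widehat HG$ and $h_B=\phi(\widehat HG)$. The identities $\sum_{i,j}\EE\,\partial_{ij}(GK)_{ij}=0$, for all deterministic $K$, give
\[
\EE\bigl[\phi(G)\widehat HG-h_BG\bigr]=\frac1N\EE\bigl[(GH-HG)G\bigr].
\]
Multiplying on the left by $-M_B$ and rearranging, we get
\begin{equation}\label{mean}
m\,\EE\Delta_B+(\EE h_B)M_B^2=R_B\doteq-\EE\bigl[s\Delta_B+h_BM_B\Delta_B\bigr]-\frac1NM_B\,\EE\bigl[(GH-HG)G\bigr].
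\end{equation}
Define $R_A$ by interchanging the two matrices. Taking traces, with $\alpha,\beta$ evaluated at $(z,z)$, gives
\[
\beta\,\EE h_B-\EE h_A=\phi(R_B)/m^2,\qquad\alpha\,\EE h_A-\EE h_B=\phi(R_A)/m^2 .
\]
By Appendix~\ref{appA}, $|1-\alpha\beta|\ge c$ on $\cD\cup\cD_\infty$. Hence
\begin{equation}\label{solve}
|\EE h_A|+|\EE h_B|+|\EE s/m|\le C|m|^{-2}\bigl(|\phi(R_A)|+|\phi(R_B)|\bigr).
\end{equation}
In the bulk, $s$, $h_X$ and $\phi(M_X\Delta_X)$ are $O_\prec((N\Im z)^{-1/2})$, and $\phi(G^*G)\prec1/\Im z$. It follows that
\begin{equation}\label{biasb}
|\EE s|\le N^\epsilon/(N\Im z)\qquad\text{on }\cD_{\rm b}.
\end{equation}

\emph{Away from $J$.} On $\cD_\infty$, let $r=1/(1+|z|)$ and $e(z)\doteq r^{-1}\max_X\|\EE\Delta_X\|$. By \eqref{outer} and concentration, the standard deviations of $s$ and $h_X$ are at most $Cr^2/N$ and $Cr/N$, respectively. Also $|\EE s|\le re$ and $|\EE h_X|\le Ce$. Therefore $\|R_X\|\le Cr^2(e^2+r/N)$. Equations \eqref{solve} and \eqref{mean} now give
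\[
e\le C(e^2+r/N).
\]
For large $N$, this forces either $e\le2Cr/N$ or $e\ge1/(2C)$. The function $e$ is continuous on the connected set $\cD_\infty$. It tends to zero at infinity, because $\|\Delta_B\|=\|M_B\widehat HG\|\le Cr^2$. So the first alternative holds everywhere, that is,
\begin{equation}\label{biaso}
\|\EE\Delta_X\|\le Cr^2/N\qquad\text{on }\cD_\infty.
\end{equation}
As $v^\top Gw$ is $C$-Lipschitz there, concentration proves the first claim on $\cD_{\rm r}\cup\cD_{\rm c}$.

\emph{The determinant.} By \eqref{factor} and \eqref{sub},
\[
\partial_z\log\det(I-WE_B)=-N\frac{\partial_zm}m-\tr G+Nm\,\partial_z(\omega_A+\omega_B)=-Ns .
\]
By \eqref{outer}, $\ell(z+{\rm i}t)\to0$ as $t\to\infty$, uniformly in $O$. Thus \eqref{biasb} and \eqref{biaso} give
\[
|\EE\ell(z)|\le N\int_0^\infty|\EE s(z+{\rm i}t)|\,{\rm d}t\le N^{2\epsilon}.
\]
Finally, $\ell(z)$ differs from $\log|\det(H+B-z)|$ by a deterministic constant. Its gradient in $O$ has norm at most $C\Fn G\le C\sqrt N/d$. Concentration gives $\ell-\EE\ell\prec1/d$.\qed

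\section{The Positive Definite Case and Dirac Measures}\label{appC}
We deduce \cite[Theorem~2]{CO}. Suppose that the eigenvalues of $A$ and $B$ lie in a fixed compact subset of $(0,\infty)$, so that $0\in\cD_{\rm r}$ for small $c_0$.

Weak continuity of free convolution gives $m(0)\to\chi\doteq\int t^{-1}{\rm d}({\rm F}_A\boxplus{\rm F}_B)(t)$. By Appendix~\ref{appA}, $\omega_X(0)$ is bounded and lies at distance at least $c$ to the left of the spectrum of $X$. It therefore converges to the unique solution of $\int(t-\omega)^{-1}{\rm dF}_X(t)=\chi$ to the left of the support. For $X=B$ this is the number $z^\star$ of \cite{CO}. Likewise, $\tau(0,0)=\alpha/(m^2(1-\alpha\beta))$ converges to the variance parameter of \cite{CO}, which is written in this form in \cite[Appendix~B]{CO}.

If neither limit is a Dirac measure, apply Theorem~\ref{th1} with $k=1$ and large $p$, and then the Borel--Cantelli lemma. On an enlarged probability space we obtain standard Gaussian vectors $g_N$ such that, almost surely,
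\[
\bigl\|Q(0)u-\sqrt{\tau(0,0)/N}\,g_N\bigr\|\le N^{-1/2+\epsilon}\qquad\text{for all large }N .
\]
Replacing the parameters by their limits changes the left side by $o(1)$.

On $\cD_{\rm r}$, the exclusion of Dirac limits was used only for the lower bounds on $\alpha$ and $\beta$. In particular, Lemma~\ref{local} and Proposition~\ref{gram} hold there without it.

If only ${\rm F}_B$ is a Dirac measure, then $\tau(0,0)\ge c$ still holds. For the paired vector in the proof of Theorem~\ref{th1} we have $T=\frac12\widetilde\tau(0,0)I\ge cI$. This replaces \eqref{Tlow}, and the rest of the proof is unchanged.

If ${\rm F}_A$ is a Dirac measure, then $\tau(0,0)\to0$. Proposition~\ref{gram} gives $\|Q(0)u\|\to0$ almost surely, which is the required statement.

Finally, if $(A,B,u)$ is random and independent of $O$, we condition on it. Optimal couplings can be chosen measurably in this parameter \cite[Corollary~5.22]{Vil}. The conditional law of $g_N$ is standard Gaussian, so $g_N$ is independent of $(A,B,u)$.

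\end{document}
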